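\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DPHCT}{\textsc{DP-HCT}}
\newcommand{\HC}{\mathrm{HC}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\hJ}{\hat{\mathcal{J}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}

\title{Multiclass Classification with Rare Useful Features:\\
A Short Proof of the Phase Transition\\ and of the Optimality of Higher Criticism Thresholding}
\author{Claude}
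\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian classification with $p$ features, few of them useful, and a number of classes of order at most $\log p$. Moryoussef and Kipnis (2026) found the phase transition of this problem. Below an explicit curve no classifier improves on guessing. Above it, higher-criticism thresholding of ANOVA p-values (DP-HCT) makes the error of a centroid classifier vanish. We give a short, self-contained proof of both statements. The main obstacle in the original proof is that one sample is used both to select features and to estimate centroids. We remove it by conditioning on the ANOVA sums of squares. This fixes the selection and preserves rotational symmetry, so a single application of Chebyshev's inequality bounds the error. Impossibility follows from Pinsker's inequality applied to the predictive law of the test point. The two bounds involve the same exponent, and therefore also locate the transition when the sample size is a power of $p$, a case the original paper leaves open.
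\end{abstract}

\section{Introduction}
\label{sec:intro}

When useful features are rare and weak, a classifier may succeed although most of the features it retains are noise. For two classes, the signal strength at which this becomes possible is known exactly \citep{donoho2008,donoho2009,jin2009,ingster2009}. \citet{mk2026}, henceforth MK, determined it for $C\sim2s\log p$ classes. They showed that the boundary is attained by Diversity Pursuit Higher Criticism Thresholding (\DPHCT{}), which screens features by their ANOVA p-values.

Their proof fills seven appendices. Its hardest part controls the training noise in the selected features, uniformly over all thresholds and all pairs of classes. We show that no such uniform control is needed. The selection depends only on the \emph{lengths} of the empirical class contrasts and residuals. Given these lengths, the \emph{directions} of the contrasts are still independent and uniform, and two conditional moments of the score vector suffice.

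\paragraph{Contributions}
\begin{enumerate}
\item \textbf{Achievability from two moments.} One inequality (Lemma~\ref{lem:error}) bounds the error after any selection based on the ANOVA p-values. It replaces MK's pairwise reduction, their concentration lemma for contrasts, their symmetrization lemma and their uniform stability lemma for selected noise. Higher criticism itself needs only a union bound over ranks, in place of their count lemmas and their grid of order $p^4$ thresholds.

\item \textbf{Impossibility without truncation.} We bound the advantage over chance by the squared posterior probabilities that features are useful. This replaces the truncation event, the truncated first and second moments, and the augmented experiment used by MK.

\item \textbf{Polynomial sample sizes.} Both bounds are explicit in the sample size $n$. Rescaling them gives the boundary for $n=p^{\vartheta+o(1)}$ (Corollary~\ref{cor:poly}).
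\end{enumerate}

\paragraph{Relation of the contributions to previous work.}
The model, the procedure and the phase transition are due to MK. We invoke none of their results, but we keep three of their steps and prove them again. These are the chi-square tail estimate by Cram\'er's tilting, with its transfer to the F statistic; the bound on a monotone likelihood ratio by a ratio of tails; and the comparison of the maximal HC score with the score at one fixed threshold. MK also observe that the true contrast directions are independent of the p-values. Our gain comes from applying symmetry to the true and the estimated contrast jointly.

The separation that organizes our proof is a variant of the squared proxy separation of \citet{donoho2009}, who linked it to higher criticism; see also \citet{fan2013}. Comparing laws that differ only in the test point follows the binary lower bounds of \citet{jin2009} and \citet{ingster2009}. These works also contain the binary form of the boundary in Corollary~\ref{cor:poly}. The two-copy formula for a chi-square divergence is standard \citep{ingster2003}. Our inequality~\eqref{eq:eta} is of the type used by \citet{pensia2022} to show that one threshold captures a divergence up to a logarithm.

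\paragraph{Analysis Overview}
Suppose a threshold selects $N$ features, of which $\TP$ are useful. Call the largest value of $(\E\,\TP)^2/\E N$ over deterministic thresholds the \emph{separation} $\cS$. Up to factors $p^{o(1)}$, every classifier beats chance by at most $\sqrt{\cS/n}$. When $\cS$ is a positive power of $p$, higher criticism achieves $\TP^2/N\gtrsim\cS$, and the conditional error is at most $nN/\TP^2$, again up to $p^{o(1)}$. Finally, $\cS=p^{\Gamma+o(1)}$ for an exponent $\Gamma$ that changes sign on MK's boundary.

\paragraph{Organization}
Sections~\ref{sec:method} and~\ref{sec:model} recall the procedure and the model, and Section~\ref{sec:theory} states the results. The appendices contain the complete proofs.

\section{The \DPHCT{} Procedure}
\label{sec:method}

\subsection{Feature screening}
The training data $\cD=\{(X_i,Y_i)\}_{i=1}^n$ contain $n_c=n/C$ vectors in $\R^p$ from each of $C\ge2$ classes. Let $\hat\mu_{c,j}$ be the sample mean of feature $j$ in class $c$, and let $\bar\mu_j$ be its overall mean. Put
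\[
 \mathrm{SS}_{\mathrm{between}}(j)=n_c\sum_{c}(\hat\mu_{c,j}-\bar\mu_j)^2,
 \qquad
 \mathrm{SS}_{\mathrm{within}}(j)=\sum_{i}(X_{i,j}-\hat\mu_{Y_i,j})^2 .
\]
The p-value $\pi_j$ is the upper tail of the $F_{C-1,n-C}$ distribution at
\[
 f_j=\frac{\mathrm{SS}_{\mathrm{between}}(j)/(C-1)}{\mathrm{SS}_{\mathrm{within}}(j)/(n-C)} .
\]
Fix $\gamma_0\in(0,1)$. In terms of the sorted p-values, higher criticism is
\begin{equation}
\label{eq:HC}
 \HC=\max_{1\le i\le\gamma_0p}\ \frac{i-p\,\pi_{(i)}}{\sqrt{i(1-i/p)}} .
\end{equation}
If $i^\star$ attains the maximum, \DPHCT{} sets $\hat t=\pi_{(i^\star)}$ and keeps $\hJ=\{j:\pi_j\le\hat t\}$.

\subsection{Classification rule}
A test point $x$ receives the label
\begin{equation}
\label{eq:rule}
 \hat h(x;\hJ)=\arg\max_{c\in[C]}\sum_{j\in\hJ}x_j\,\hat\mu_{c,j}.
\end{equation}

\section{The Multiclass Rare-and-Weak Model}
\label{sec:model}

\subsection{Gaussian data with spherical contrasts}
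Let $\cV=\mathbf 1^\perp\subset\R^C$, and let $P$ be the orthogonal projection onto $\cV$. Each feature joins the useful set $\cJ$ independently with probability $\epsilon$. The vector of the $C$ class means of feature $j$ is
\[
 \mu^{(j)}=\tau\sqrt C\,U^{(j)}\,\mathbf 1\{j\in\cJ\},
\]
where the $U^{(j)}$ are independent and uniform on the unit sphere of $\cV$. Thus null features are centered, as they are in MK's proofs. Given the means, the entries $X_{i,j}\sim\mathcal N(\mu^{(j)}_{Y_i},\sigma^2)$ are independent. This includes the test point $X_{n+1}$, whose label $Y_{n+1}$ is independent of the means and of $\cD$.

\subsection{Calibration}
Fix $\beta\in(1/2,1)$, $r>0$ and $s\ge0$. As $p\to\infty$, assume
\begin{equation}
\label{eq:cal}
 \epsilon=p^{-\beta},\qquad
 \tau^2=\frac{2r\sigma^2\log p}{n},\qquad
 \frac{C}{2\log p}\to s,\qquad
 \log p=o(n).
\end{equation}
The value $s=0$ covers fixed and slowly growing $C$.

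\section{Main Results: The Phase Transition and Optimality of \DPHCT{}}
\label{sec:theory}

\subsection{The classification boundary}
For $\rho,x\ge0$ define
\begin{equation}
\label{eq:J}
 J_\rho(x)=\sup_{0\le\theta<1}\{\theta x-\Lambda_\rho(\theta)\},
 \qquad
 \Lambda_\rho(\theta)=-s\log(1-\theta)+\frac{\rho\theta}{1-\theta}.
\end{equation}
On $[s,\infty)$ the function $J_0$ equals the strictly increasing function $g(x)=x-s-s\log(x/s)$, read as $g(x)=x$ if $s=0$. Let $x_1$ solve $g(x_1)=1$. For $x\ge s$ put
\[
 A_r(x)=1-\beta-J_r(x),\qquad
 E_r(x)=\tfrac12-\beta+\tfrac12g(x)-J_r(x).
\]
MK's boundary, with their variable $q\in[0,1]$ written as $g(x)$, is
\[
 \xi^\star(\beta,s)=\inf\Bigl\{r>0:\ \max_{s\le x\le x_1}E_r(x)>0\Bigr\}.
\]
Our bounds use the exponent
\[
 \Gamma=\Gamma(\beta,r,s)=\max_{x\ge s}\ \min\{A_r(x),\,2E_r(x)\}.
\]
The next two theorems contain Theorems~1 and~2 of MK, respectively.

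\subsection{Impossibility below the boundary}
\begin{theorem}[Impossibility]
\label{thm:imp}
Assume~\eqref{eq:cal} and let $Y_{n+1}$ be uniform on $[C]$. Then
\[
 \frac1C\le\sup_{\hat h}\Prob\{\hat h(X_{n+1})=Y_{n+1}\}
 \le\frac1C+\sqrt{\frac{p^{\Gamma+o(1)}}{n}},
\]
where the supremum is over all measurable classifiers trained on $\cD$. If $r<\xi^\star(\beta,s)$, then $\Gamma<0$, so the supremum is $1/C+o(1)$.
\end{theorem}

\subsection{Success above the boundary}
\begin{theorem}[Success of \DPHCT{}]
\label{thm:suc}
Assume~\eqref{eq:cal} and $r>\xi^\star(\beta,s)$. Then $\Gamma>0$ and
\[
 \Prob\{\hat h(X_{n+1};\hJ)\ne Y_{n+1}\}\le n\,p^{-\Gamma+o(1)}+o(1).
\]
In particular, the error tends to zero if $n=p^{o(1)}$.
\end{theorem}

\subsection{Polynomial sample sizes}
\begin{corollary}
\label{cor:poly}
Assume~\eqref{eq:cal}, a uniform test label, and $n=p^{\vartheta+o(1)}$ with $0\le\vartheta<1$. Put $a=1-\vartheta$.
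If $\beta<a$, the best accuracy is $1/C+o(1)$ for $r<a\,\xi^\star(\beta/a,s/a)$, and the error of \DPHCT{} tends to zero for $r>a\,\xi^\star(\beta/a,s/a)$. If $\beta>a$, the best accuracy is $1/C+o(1)$ for every $r$.
\end{corollary}

\begin{proof}
The rate~\eqref{eq:J} is homogeneous of degree one in $(x,\rho,s)$. Hence
\[
 \Gamma(\beta,r,s)-\vartheta=a\,\Gamma(\beta/a,r/a,s/a).
\]
For $\beta<a$, the theorems give the sign of the right side, and their bounds then give the claims. For $\beta>a$ we have $\Gamma\le1-\beta<\vartheta$.
\end{proof}

\section{Conclusion}
One ratio governs both sides of the transition: the squared number of useful selections divided by the total number of selections. It limits what the test point reveals about its label, higher criticism nearly maximizes it, and it controls the error of the centroid rule. The argument relies on spherical contrasts and balanced classes, and it does not address the behavior on the boundary itself.

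\appendix

\section{Notation and Gaussian facts}
\label{app:notation}

By scaling, take $\sigma=1$. Write $L=\log p$, $k=C-1$, $m=n-C$ and $\lambda=2rL$. By~\eqref{eq:cal}, $k=O(L)$, $m/L\to\infty$ and $n_c\to\infty$. Define
\[
 \nu_j=\sqrt{n_c}\,\mu^{(j)},\qquad
 W_j=\sqrt{n_c}\,P\hat\mu_{\cdot,j},\qquad
 T_j=\|W_j\|^2,\qquad
 R_j=\frac{\mathrm{SS}_{\mathrm{within}}(j)}{m}.
\]
Then $T_j=\mathrm{SS}_{\mathrm{between}}(j)$, and $\pi_j$ is a continuous, strictly decreasing function of $\tT_j:=T_j/R_j=kf_j$. We have $\|\nu_j\|^2=\lambda$ on $\cJ$ and $\nu_j=0$ elsewhere. Given $\nu_j$, the vector $W_j$ has law $\mathcal N(\nu_j,I)$ on $\cV$. Also $mR_j\sim\chi^2_m$ is independent of $(\nu_j,W_j)$, so Chernoff's bound gives, for each fixed $\delta>0$,
\begin{equation}
\label{eq:R}
 \Prob\{|R_j-1|>\delta\}\le2e^{-c_\delta m}=p^{-\omega(1)}.
\end{equation}

Let $\Prob_0$ and $\Prob_r$ denote the laws of a null and of a useful feature. Completing the square shows that, for $\rho\in\{0,r\}$ and fixed $\theta\in[0,1)$,
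\begin{equation}
\label{eq:mgf}
 \E_\rho\,e^{\theta T_j/2}=(1-\theta)^{-k/2}\,p^{\rho\theta/(1-\theta)}
 =p^{\Lambda_\rho(\theta)+o(1)}.
\end{equation}
It also shows that reweighting by $e^{\theta T_j/2}$ turns $\mathcal N(\nu_j,I)$ into $\mathcal N(w\nu_j,wI)$, where $w=1/(1-\theta)$.

As a function of $\nu_j$, the likelihood of the $j$th training column is proportional to
\begin{equation}
\label{eq:lik}
 \exp\{\langle\nu_j,W_j\rangle-\|\nu_j\|^2/2\}.
\end{equation}
Let $\zeta$ be the inner product of a uniform unit vector of $\cV$ with a fixed one. It is symmetric, with $\E\zeta^2=1/k$. The average of $e^{\langle\nu,W_j\rangle}$ over the sphere $\|\nu\|^2=\lambda$ is therefore $u(T_j)$, where
\begin{equation}
\label{eq:u}
 u(z)=\E\,e^{\sqrt{\lambda z}\,\zeta}=\E\cosh(\sqrt{\lambda z}\,\zeta)
 \quad\text{is increasing, and}\quad
 u(z)\ge1+\frac{\lambda z}{2k}.
\end{equation}

Finally, $J_\rho$ is nondecreasing, $1$-Lipschitz and unbounded. It vanishes exactly on $[0,s+\rho]$, because $\theta x-\Lambda_\rho(\theta)$ is concave in $\theta$, with value $0$ and slope $x-s-\rho$ at $\theta=0$.

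\section{The separation and its exponent}
\label{app:sep}

Define the separation by
\[
 \cS=p\,\sup_{z\ge0}\frac{\Prob\{1\in\cJ,\ T_1\ge z\}^2}{\Prob\{T_1\ge z\}},
\]
and define $\tS$ in the same way from $\tT_1$.

\begin{lemma}[Size of the separation]
\label{lem:sep}
Both $\cS$ and $\tS$ equal $p^{\Gamma+o(1)}$.
\end{lemma}

\begin{proof}
We first show that, for $\rho\in\{0,r\}$ and fixed $x\ge0$,
\begin{equation}
\label{eq:tail}
 \Prob_\rho\{T_1\ge2xL\}=p^{-J_\rho(x)+o(1)}.
\end{equation}
The upper bound follows from~\eqref{eq:mgf} by Markov's inequality. If $s=\rho=0$, the lower bound holds because $\chi^2_k$ dominates $\chi^2_1$, whose tail at $2xL$ is $p^{-x+o(1)}$. Otherwise put $\bar x=\max\{x,s+\rho\}$, so that $J_\rho(\bar x)=J_\rho(x)$. Fix $\delta>0$ and choose $w=1/(1-\theta)>1$ with $sw+\rho w^2=\bar x+\delta$. After reweighting by $e^{\theta T_1/2}$, the variable $T_1/(2L)$ has mean $\bar x+\delta+o(1)$ and variance $O(1/L)$. It thus lies in $[\bar x,\bar x+2\delta]$ with probability $1-o(1)$. Undoing the reweighting gives
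\[
 \Prob_\rho\{T_1\ge2xL\}\ge p^{\Lambda_\rho(\theta)-\theta(\bar x+2\delta)+o(1)}
 \ge p^{-J_\rho(x)-2\delta+o(1)},
\]
which proves~\eqref{eq:tail}.

By~\eqref{eq:R}, the tail of $\tT_1$ at $2xL$ lies between the tails of $T_1$ at $2x(1\pm\delta)L$, up to an additive $p^{-\omega(1)}$. Since $J_\rho$ is continuous, \eqref{eq:tail} also holds for $\tT_1$. In both cases it holds uniformly for bounded $x$, because monotone functions with a continuous pointwise limit converge locally uniformly.

At $z=2xL$, the quantity maximized in $\cS$ or $\tS$ is therefore
\[
 \frac{p^{1-2\beta-2J_r(x)+o(1)}}{p^{-J_0(x)}+p^{-\beta-J_r(x)}},
\]
uniformly for $x$ in any fixed interval $[0,x_0]$. Its exponent is $\min\{A_r(x),2E_r(x)\}$ for $x\ge s$, and is constant on $[0,s]$. For $x\ge x_0$ the quantity is at most $p\epsilon$ times the useful-feature tail at $2x_0L$, that is, $p^{A_r(x_0)+o(1)}$. Choosing $x_0$ with $A_r(x_0)<\Gamma$ completes the proof.
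\end{proof}

\begin{lemma}[Sign of the exponent]
\label{lem:sign}
$\Gamma<0$ for $r<\xi^\star(\beta,s)$, and $\Gamma>0$ for $r>\xi^\star(\beta,s)$.
\end{lemma}

\begin{proof}
Regard $\Gamma$ as a function of $r$, and note that $A_r-E_r=(1-g)/2$. If $x\le x_1$ and $E_r(x)>0$, then $A_r(x)>0$. If $x>x_1$ and $A_r(x)>0$, then $E_r(x_1)=A_r(x_1)\ge A_r(x)>0$. Hence $\Gamma(r)>0$ exactly when $\max_{[s,x_1]}E_r>0$, and so $\xi^\star=\inf\{r>0:\Gamma(r)>0\}$.

Both claims now follow if $\Gamma(r)\ge0$ implies $\Gamma(r')>0$ for all $r'>r$. Let $x$ attain $\Gamma(r)\ge0$. The map $\rho\mapsto J_\rho(x)$ is convex, being a supremum of affine maps, and it vanishes for large $\rho$. So if $J_r(x)>0$, then $J_{r'}(x)<J_r(x)$, and $\Gamma(r')>0$. If $J_r(x)=0$, then $x<x':=s+r'$. In that case $A_{r'}(x')=1-\beta>0$ and $E_{r'}(x')>E_r(x)\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:imp} (Impossibility)}
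\label{app:imp}

\subsection{Posterior probabilities of usefulness}
Given $\cD$, the vectors $\mu^{(j)}$ are independent. By~\eqref{eq:lik} and~\eqref{eq:u},
\[
 \Prob\{j\in\cJ\mid\cD\}=\eta(T_j),\qquad
 \eta(z)=\frac{\epsilon e^{-\lambda/2}u(z)}{1-\epsilon+\epsilon e^{-\lambda/2}u(z)},
\]
and $\eta$ is increasing. Let $G(z)=\Prob\{T_1\ge z\}$. Then
\[
 \eta(z)G(z)\le\E[\eta(T_1)\mathbf 1\{T_1\ge z\}]
 =\Prob\{1\in\cJ,\ T_1\ge z\}\le\sqrt{\cS\,G(z)/p}.
\]
Since $\eta\le1$ and $G(T_1)$ is uniform on $[0,1]$, Lemma~\ref{lem:sep} gives
\begin{equation}
\label{eq:eta}
 \E\sum_j\eta(T_j)^2\le\int_0^1\min\{p,\cS/v\}\,dv
 =\cS\log(ep/\cS)=p^{\Gamma+o(1)}.
\end{equation}

\subsection{The predictive law of the test point}
Given $\cD$ and $Y_{n+1}=y$, the test point has a product law $Q_y=\bigotimes_jQ_{y,j}$. Here $Q_{y,j}$ is the mixture of $\mathcal N(\mu,1)$ over the posterior law of $\mu=\mu^{(j)}_y$. Let $\mu,\mu'$ be independent draws from this posterior, and let $Z\sim\mathcal N(0,1)$ be independent of them. Then
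\[
 \chi^2\bigl(Q_{y,j}\,\|\,\mathcal N(0,1)\bigr)
 =\E\,e^{(\mu+\mu')Z-(\mu^2+\mu'^2)/2}-1
 =\E\,e^{\mu\mu'}-1
 \le\eta(T_j)^2\,(e^{\lambda/n_c}-1).
\]
The last step holds because $\mu\mu'\le\lambda/n_c$, and $\mu\mu'=0$ unless both draws are useful. Since $n_c\to\infty$,
\[
 \kappa:=e^{\lambda/n_c}-1\le\frac{\lambda C}{n}\,p^{2r/n_c}=\frac{p^{o(1)}}{n}.
\]
Kullback--Leibler divergence is additive over coordinates and is at most the chi-square divergence. By Pinsker's inequality, every $Q_y$ is thus within total variation distance $d=\{\kappa\sum_j\eta(T_j)^2\}^{1/2}$ of $Q_0=\mathcal N(0,I_p)$. For any classifier,
\[
 \Prob\{\hat h(X_{n+1})=Y_{n+1}\mid\cD\}
 =\frac1C\sum_{y=1}^C Q_y\{\hat h=y\}
 \le\frac1C\sum_{y=1}^C Q_0\{\hat h=y\}+d=\frac1C+d .
\]
By~\eqref{eq:eta}, $(\E d)^2\le\E d^2\le p^{\Gamma+o(1)}/n$, which proves the upper bound. Always answering class $1$ gives the lower bound, and Lemma~\ref{lem:sign} gives the sign of $\Gamma$. \qed

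\section{HC thresholding attains the separation}
\label{app:hc}

Let $\TP(t)$ and $\FP(t)$ count the useful and the null features with $\pi_j\le t$, and put $N(t)=\TP(t)+\FP(t)$. Thresholds on $\pi_j$ correspond to thresholds on $\tT_j$, so $\tS=\sup_{0<t\le1}(\E\,\TP(t))^2/\E N(t)$.

\begin{lemma}[Selected counts]
\label{lem:hc}
If $\Gamma>0$, then with probability $1-o(1)$,
\[
 \hat t\le\gamma_0
 \qquad\text{and}\qquad
 \frac{\TP(\hat t)^2}{N(\hat t)}\ge\frac{1-\gamma_0}{3}\,\tS .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: HC is large.}
Choose a deterministic $t$ for which $\alpha=\E\,\TP(t)$ and $\bar N=\E N(t)$ satisfy $\alpha^2/\bar N\ge\tS/2$. This ratio diverges by Lemma~\ref{lem:sep}. Hence, for large $p$,
\[
 \tS/2\le\bar N\le\alpha^2\le p^{2-2\beta}=o(p).
\]
Null p-values are uniform, so $\bar N-pt=\alpha-\epsilon pt$. Since $\epsilon\le p^{-1/2}$, we have $\epsilon pt\le\sqrt{pt}=O(\sqrt{\bar N})$. The binomial count $N(t)$ equals $\bar N+O_\Prob(\sqrt{\bar N})$. Thus $i=N(t)$ is an admissible rank in~\eqref{eq:HC} with probability $1-o(1)$. As $\pi_{(i)}\le t$, with probability $1-o(1)$,
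\begin{equation}
\label{eq:HClower}
 \HC\ge\frac{N(t)-pt}{\sqrt{N(t)}}
 =(1+o_\Prob(1))\frac{\alpha}{\sqrt{\bar N}}
 \ge(1+o_\Prob(1))\sqrt{\tS/2}.
\end{equation}
In particular $\HC>0$, which forces $\hat t<i^\star/p\le\gamma_0$.

\emph{Step 2: null features contribute little.}
A binomial variable with mean at most $i(1-z)$, where $0<z<1$, reaches $i$ with probability at most $\{e^z(1-z)\}^i\le e^{-iz^2/2}$, by Chernoff's bound. Put $t_i=(i-L\sqrt i)/p$ and take $z=L/\sqrt i$. This gives $\Prob\{\FP(t_i)\ge i\}\le e^{-L^2/2}$, which also holds trivially when $t_i\le0$. So, with probability at least $1-pe^{-L^2/2}$, we have $\FP(t_i)<i$ for all $i\in[p]$.

On this event, $\FP(\hat t)=i\ge1$ implies $\hat t>t_i$. Hence $\FP(\hat t)-p\hat t\le L\sqrt{\FP(\hat t)}$, and this is also true if $\FP(\hat t)=0$. Almost surely there are no ties, so $i^\star=N(\hat t)$. Therefore, when $\HC>0$,
\[
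 \sqrt{1-\gamma_0}\;\HC\le\frac{N(\hat t)-p\hat t}{\sqrt{N(\hat t)}}
 \le\frac{\TP(\hat t)}{\sqrt{N(\hat t)}}+L .
\]
Combine this with~\eqref{eq:HClower} and $L^2=o(\tS)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:suc} (Success of DP-HCT)}
\label{app:suc}

Fix the test label $Y_{n+1}=y$; no bound below depends on $y$. Let $\cG$ be the sigma-field generated by $\cJ$ and all pairs $(T_j,R_j)$. The p-values are $\cG$-measurable, and hence so is $\hJ$. The next lemma uses no other property of $\hJ$.

\subsection{Conditioning on the sums of squares}

\begin{lemma}[Error after selection]
\label{lem:error}
Whenever $\hJ\cap\cJ$ is nonempty,
\[
 \Prob\{\hat h(X_{n+1};\hJ)\ne y\mid\cG\}
 \le\frac{2(1+\lambda)k^2n_c\sum_{j\in\hJ}T_j}
 {\bigl(\sum_{j\in\hJ\cap\cJ}\log u(T_j)\bigr)^2}.
\]
\end{lemma}

\begin{proof}
Subtracting $\bar\mu_j$ from $\hat\mu_{c,j}$ shifts all class scores in~\eqref{eq:rule} equally. The rule therefore picks the largest coordinate of
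\[
 M=\sum_{j\in\hJ}X_{n+1,j}W_j,\qquad
 X_{n+1,j}=\frac{\nu_j^\top e_y}{\sqrt{n_c}}+Z_j,
\]
where $e_y$ is the $y$th basis vector of $\R^C$ and the $Z_j$ are fresh standard normals. Features are independent, and $\cG$ conditions on each of them separately. So the summands of $M$ are independent given $\cG$.

\emph{Mean.} Apply one orthogonal map of $\cV$ to both $\nu_j$ and $W_j$. This preserves their joint law and leaves the conditioning variables unchanged. Hence $\E[W_j\nu_j^\top\mid\cG]$, as an operator on $\cV$, commutes with every orthogonal map and is scalar. Taking traces,
\[
 \E[W_j\nu_j^\top\mid\cG]=\frac{b_j}{k}P,\qquad
 b_j=\E[\langle\nu_j,W_j\rangle\mid\cG].
\]
For $j\notin\cJ$ we have $b_j=0$. For $j\in\cJ$, \eqref{eq:lik} shows that the law of $\nu_j$ given $(W_j,R_j)$ is the uniform law on its sphere, reweighted by $e^{\langle\nu_j,W_j\rangle}$. Put $H=e^{\sqrt{\lambda T_j}\,\zeta}$. Jensen's inequality for $x\log x$ gives
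\[
 b_j=\frac{\E_\zeta[H\log H]}{\E_\zeta H}\ge\log\E_\zeta H=\log u(T_j).
\]
Consequently,
\[
 \E[M\mid\cG]=B\,Pe_y,\qquad
 B=\frac1{k\sqrt{n_c}}\sum_{j\in\hJ}b_j
 \ge\frac1{k\sqrt{n_c}}\sum_{j\in\hJ\cap\cJ}\log u(T_j).
\]

\emph{Variance.} By conditional independence and $\|W_j\|^2=T_j$,
\[
 \E\bigl[\|M-BPe_y\|^2\mid\cG\bigr]
 \le\sum_{j\in\hJ}T_j\,\E[X_{n+1,j}^2\mid\cG]
 \le(1+\lambda)\sum_{j\in\hJ}T_j .
\]
Coordinate $y$ of $BPe_y$ exceeds every other coordinate by $B$. An error thus requires $\|M-BPe_y\|^2\ge B^2/2$, and Chebyshev's inequality gives the claim.
\end{proof}

\subsection{Conclusion}
Lemma~\ref{lem:sign} gives $\Gamma>0$. Consider the event that the conclusions of Lemma~\ref{lem:hc} hold and that $R_j\ge1/2$ and $T_j\le L^2$ for all $j$. By~\eqref{eq:mgf} with $\theta=1/2$, we have $\Prob\{T_j>L^2\}\le e^{-L^2/4+O(L)}$. Together with~\eqref{eq:R} and a union bound, this shows that the event has probability $1-o(1)$. It belongs to $\cG$.

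For a small enough constant $z_0>0$ and all large $p$,
\[
 \Prob_0\{\tT_1\ge z_0\}\ge\Prob\{\chi^2_1\ge2z_0\}-\Prob\{R_1>2\}>\gamma_0 .
\]
On our event, every selected feature has $\pi_j\le\gamma_0$. It therefore has $\tT_j\ge z_0$ and $T_j\ge z_0/2$. By~\eqref{eq:u} and $k=O(\lambda)$, the numbers $\log u(T_j)$ for $j\in\hJ$ are then bounded below by a positive constant. Since $k^2n_c\le kn$, Lemmas~\ref{lem:error}, \ref{lem:hc} and~\ref{lem:sep} bound the conditional error on this event by
\[
 O(nL^4)\,\frac{N(\hat t)}{\TP(\hat t)^2}
 \le\frac{O(nL^4)}{\tS}
 \le n\,p^{-\Gamma+o(1)} .
\]
Adding the probability $o(1)$ of the complementary event proves Theorem~\ref{thm:suc}. \qed

\end{document}
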